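# Random polynomial constraints are exponentially close to degeneracy: sharp exponents and consequences for scaled stopping criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaled stopping criteria for augmented Lagrangian algorithms are justified by constraint qualifications that keep the multipliers bounded. We determine the constants in this justification for random equality constraints on the unit sphere of $\mathbb{R}^n$. The constraints are $m$ Gaussian (Kostlan) forms of fixed degree $d\ge2$, where $2\le m\le n-1$ and $m$ is at least proportional to $n$ if $d=2$. Let $D=\binom nm d^m(d-1)^{n-m}$. With probability tending to one, and up to factors polynomial in $n$, the distance to degeneracy is $D^{-1/2}$. If $n-m\to\infty$, the smallest singular value of the Jacobian on the feasible set is $D^{-1/4}$ in the same sense. Thus linear independence of the gradients holds, but there are points at which, for every objective function, the scaled version of Algencan may stop once the penalty parameter is large. For square systems of a common degree, we obtain a lower bound that matches the upper bound of Cucker, Krick, Malajovich, and Wschebor on the real condition number. Finally, if $m/n$ is bounded away from one, a scaled curvature test gives multiplier and iteration bounds that do not depend on the dimension.

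**Key words:** Nonlinear optimization, augmented Lagrangian methods, scaled stopping criteria, constraint qualifications, random polynomial systems, condition numbers.

## 1 Introduction

This paper concerns problems of the form

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0 \text{ and } x\in S, \tag{1}$$

where $S$ is the unit sphere of $\mathbb{R}^n$ and $f\colon S\to\mathbb{R}$ and $h\colon S\to\mathbb{R}^m$ are smooth. The sphere is a lower-level constraint in the sense of [1], and derivatives are taken along it. A pair $(x,\lambda)$ satisfies the scaled KKT criterion with tolerance $\varepsilon$ when

$$\|h(x)\|\le\varepsilon\quad\text{and}\quad\|\nabla f(x)+\nabla h(x)\lambda\|\le\varepsilon\max\{1,\|\lambda\|\}. \tag{2}$$

Criteria of this kind are used in [4, 17]. Birgin, Haeser, and Martínez [7] proposed to apply the same scaling to the subproblems of Algencan. They observed that (2) can hold for any objective at a feasible point where the gradients of the constraints are dependent. Their safeguard against this is that the multipliers generated by Algencan remain bounded under a weak constraint qualification.¹ The weakest qualification with this property for the unscaled algorithm is now known to be the error bound condition [3]; see also [13].

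These results are asymptotic. At a given tolerance, the protection they offer depends on the size of the bound. It is suggested in [7] that *almost* dependent gradients may be frequent, and the existence of families of problems with premature stopping is left open. Complexity analyses raise the same question when they assume uniformly independent gradients near the feasible set; see, for example, [11, 12].

We answer this question for the standard Gaussian model of a polynomial system of fixed degree. The linear independence constraint qualification (LICQ) holds with high probability, but its constants are exponentially bad in $n$, and we find the exact exponents (Theorem 2.1). Hence the scaled first-order algorithm admits stopping points that do not depend on the objective (Corollary 2.1). When $m/n$ is bounded away from one, a curvature test excludes these points and bounds the multipliers independently of $n$ (Theorem 4.1).

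The closest earlier result is due to Cucker, Krick, Malajovich, and Wschebor [8]. For square systems ($m=n-1$) of bounded degree, they showed that the real condition number is typically at most the square root of the Bézout number, up to polynomial factors. They also remarked that no nontrivial lower bound was known. Upper bounds for other distributions appear in [10, 15], but we know of no earlier exponential lower bound for fixed degree.

Our first moment estimate is a regularized form of the Kac–Rice computations in [6, 8]. Splitting a second moment according to overlaps is a technique from spin glass theory [16]. Here it is applied to a Gaussian weight instead of a count of critical points, which lets us reach exponentially small scales. The negative curvature used in Section 4 was found by Montanari and Subag [14] for the feasibility problem.

Section 2 describes the algorithm and states the main theorem, which is proved in Section 3. Section 4 studies the curvature test. Section 5 discusses consequences and limitations, and Section 6 concludes.

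**Notation.** Norms are Euclidean or spectral. The columns of $\nabla h(x)$ are the gradients of the $h_i$ on $S$, and $\nabla^2$ is the Riemannian Hessian. We write $F=\{x\in S\mid h(x)=0\}$ and $\sigma(x)=\min_{\|u\|=1}\|\nabla h(x)u\|$. The uniform probability measure of $\mathcal A\subseteq S$ is $|\mathcal A|$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance one above the diagonal and two on it. The letters $c$ and $C$ denote positive constants independent of $n$ and $m$.

¹ With the projected gradient test for box constraints used in [7], the argument needs the iterates to attain the relevant bounds exactly. For $f=0$, $h(x)=x$, and $0\le x\le1$, the choices $x^k=\varepsilon_k=1/k$ and $\bar\lambda^k=0$ are admissible and give $\lambda^{k+1}=\rho_k/k\to\infty$. This issue does not arise on the sphere.

## 2 Scaled Algencan with random constraints

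Let $L_\rho(x,\lambda)=f(x)+\lambda^Th(x)+\frac\rho2\|h(x)\|^2$. For problem (1) and a fixed tolerance, the algorithm of [7] reads as follows.

**Algorithm 2.1:** Let $x^0\in S$, $M>0$, $\|\bar\lambda^1\|\le M$, $\rho_1\ge1$, $\gamma>1$, and $\tau,\varepsilon\in(0,1)$ be given. Set $k\leftarrow1$.

**Step 1.** Find $x^k\in S$ such that, with $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$,

$$\|\nabla L_{\rho_k}(x^k,\bar\lambda^k)\|\le\varepsilon\max\{1,\|\lambda^{k+1}\|\}. \tag{3}$$

**Step 2.** If $\|h(x^k)\|\le\varepsilon$, stop. In this case $(x^k,\lambda^{k+1})$ satisfies (2).

**Step 3.** Set $\rho_{k+1}=\rho_k$ if $k=1$ or $\|h(x^k)\|\le\tau\|h(x^{k-1})\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise. Choose $\bar\lambda^{k+1}$ with $\|\bar\lambda^{k+1}\|\le M$, increase $k$, and return to Step 1.

The random constraints are

$$h=n^{-1/2}P,\qquad P_i(x)=\sum_{j_1,\dots,j_d=1}^n a_{ij_1\dots j_d}\,x_{j_1}\cdots x_{j_d},\quad i=1,\dots,m, \tag{4}$$

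with independent standard Gaussian coefficients. This is the Kostlan, or Shub–Smale, distribution. The factor $n^{-1/2}$ keeps $h$ and its derivatives bounded as $n$ grows. Define

$$\delta(h)=\min_{x\in S}\left(\|h(x)\|^2+\sigma(x)^2\right)^{1/2}\quad\text{and}\quad D=\binom nm d^m(d-1)^{n-m}.$$

We call $\delta(h)$ the distance to degeneracy. It vanishes exactly when LICQ fails at some feasible point.

**Theorem 2.1** *Fix $d\ge2$ and $\alpha\in(0,1)$. Let $2\le m\le n-1$, with $m\ge\alpha n$ if $d=2$, and let $h$ be given by (4). Each of the following statements holds with probability tending to one as $n\to\infty$.*

*(a) We have $n^{-20}D^{-1/2}\le\delta(h)\le n^{20}D^{-1/2}$.*

*(b) Let $\mathcal A\subseteq S$ be a nonrandom Borel set with $|\mathcal A|\ge1/n$, and let $\eta\in[0,n^{-20}]$ be nonrandom. There is $\hat x\in S$ such that*

$$h(\hat x)\ne0,\qquad\nabla h(\hat x)h(\hat x)=0,\qquad \max\left\{\operatorname{dist}(\hat x,\mathcal A),\ \big|\|h(\hat x)\|-\eta\big|\right\}\le n^{20}D^{-1/2}.$$

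*The probability tends to one uniformly in $\mathcal A$ and $\eta$.*

*(c) If, in addition, $n-m\to\infty$, then $F\ne\emptyset$ and*

$$n^{-20}D^{-1/4}\le\min_{x\in F}\sigma(x)\le n^{20}D^{-1/4}.$$

Under these hypotheses $2^{\alpha n}\le D\le(2d)^n$. The exponent 20 has not been optimized.

Part (b) says that the dependence among the gradients is given by the vector $h(\hat x)$ itself. This is the direction in which Algencan moves its multipliers, so their special form does not prevent the algorithm from accepting $\hat x$.

**Corollary 2.1** *Let $\hat x$ be as in Theorem 2.1(b), and let $\varepsilon\ge\|h(\hat x)\|$ and $\Gamma\ge\|\nabla h(\hat x)\|$. For every objective with $\|\nabla f(\hat x)\|\le\Gamma$, the choice $x^k=\hat x$ satisfies (3) and stops Algorithm 2.1 whenever*

$$\rho_k\ge\frac{M+\Gamma(1+M)/\varepsilon}{\|h(\hat x)\|}.$$

*Proof:* We have $\nabla L_{\rho_k}(\hat x,\bar\lambda^k)=\nabla f(\hat x)+\nabla h(\hat x)\bar\lambda^k$, whose norm is at most $\Gamma(1+M)$. Moreover, $\|\lambda^{k+1}\|\ge\rho_k\|h(\hat x)\|-M$. □

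For fixed $\varepsilon$, $M$, and $\Gamma$, the choice $\eta=n^{-20}$ makes the required penalty parameter polynomial in $n$. Given a nonrandom objective, we may take for $\mathcal A$ the fraction $1/n$ of the sphere on which it is largest. The accepted point is then exponentially close to that set.

## 3 Proof of Theorem 2.1

Throughout this section $n$ is large and $r=n-m$.

### 3.1 An auxiliary random function

Let $\mathcal M$ be the product of $S$ and the unit sphere of $\mathbb{R}^m$. Its dimension is $K=n+m-2$. For $z=(x,u)\in\mathcal M$, put $\psi(z)=u^TP(x)$. Then

$$\nabla\psi(z)=\big(\nabla P(x)u,\ (I-uu^T)P(x)\big).$$

So $z$ is critical if and only if $P(x)=\psi(z)u$ and $\nabla P(x)u=0$. By Euler's identity,

$$\nabla^2\psi=H-\psi\begin{pmatrix}dI&0\\0&I\end{pmatrix},\qquad H=\begin{pmatrix}W&B\\B^T&0\end{pmatrix}. \tag{5}$$

Here $W$ is the Euclidean Hessian of $u^TP$ restricted to $x^\perp$, and $B\colon u^\perp\to x^\perp$ is the restriction of $\nabla P(x)$.

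At a fixed $z$, the five objects $\psi$, $\nabla_x\psi$, $\nabla_u\psi$, $W$, and $B$ are independent. The entries of $\psi$, $\nabla_x\psi/\sqrt d$, $\nabla_u\psi$, and $B/\sqrt d$ are independent standard Gaussians, and $W/\sqrt{d(d-1)}$ is GOE. To check this, rotate $x$ and $u$ to the first coordinate vectors. The five objects then involve disjoint sets of coefficients.

Let $\mathcal E$ be the event that the coefficient tensor in (4), as a multilinear form, has norm at most $C\sqrt n$. For large $C$, a union bound over nets of the $d+1$ unit spheres gives $\mathbb P(\mathcal E)\ge1-e^{-n}$. On $\mathcal E$, the derivatives of $P$ and $\psi$ up to order three, covariant or in normal coordinates, are bounded by $C\sqrt n\le n$. The ordered eigenvalues of $H(z)$ are then $C\sqrt n$-Lipschitz in $z$.

### 3.2 The lower bounds

**Lemma 3.1** *Let $J(z)=|\det(H(z)+\mathrm{i}n^{-1}I)|$. Then*

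$$\operatorname{vol}(\mathcal M)\,(2\pi)^{-K/2}d^{-(n-1)/2}\,\mathbb E J(z)\le Cn^2\sqrt D.$$

*Proof:* Let $E_l$ be the mean square determinant of an $l\times l$ GOE matrix. Householder reduction gives a tridiagonal matrix with independent entries. Its diagonal entries are $N(0,2)$ and its off-diagonal entries are $\chi_{l-1},\dots,\chi_1$. Hence $E_l=2E_{l-1}+(l^2-1)E_{l-2}$, and $E_l\le(l+2)!$ by induction.

Put $w_l=(d(d-1))^{l/2}\sqrt{(l+2)!}$. For a principal $l\times l$ submatrix $W_l$ of $W$, expansion in principal minors gives

$$\mathbb E|\det(W_l+\mathrm{i}n^{-1}I)|\le(1+1/n)^lw_l\le e\,w_l.$$

By the Schur complement formula,

$$J=n^{-(m-1)}\left|\det\left(W+\mathrm{i}n^{-1}I+\mathrm{i}nBB^T\right)\right|.$$

We expand this determinant in a basis that diagonalizes $BB^T$, in which $W$ has the same law. By the Cauchy–Binet formula, the $j$th elementary symmetric function of the eigenvalues of $BB^T$ has mean $\binom{m-1}jd^j\frac{(n-1)!}{(n-1-j)!}$. Therefore

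$$\mathbb EJ\le e\sum_{j=0}^{m-1}\binom{m-1}jn^{-(m-1-j)}t_j,\qquad t_j=d^j\frac{(n-1)!}{(n-1-j)!}\,w_{n-1-j}.$$

Since $n-j\ge2$, we have $t_{j-1}/t_j\le\sqrt{n-j+2}/(n-j)\le1$. So $\mathbb EJ\le e^2t_{m-1}$.

By Stirling's formula, the $j$-dimensional unit sphere has volume at most $C(j+1)^{1/4}(2\pi)^{j/2}/\sqrt{j!}$. The expression in the lemma is thus at most

$$Cn^2\left[\binom{n-1}{m-1}d^{m-1}(d-1)^r\right]^{1/2}\le Cn^2\sqrt D.\qquad\square$$

**Lemma 3.2** *Let $0<\zeta\le n^{-6}$. The probability that $\mathcal E$ occurs and some $z_0\in\mathcal M$ satisfies $|\psi(z_0)|\le\zeta^2$ and $\|\nabla\psi(z_0)\|\le\zeta$ is at most $n^9\sqrt D\,\zeta^2$.*

*Proof:* Suppose that $\mathcal E$ occurs and $z_0$ exists. In the tangent space at $z_0$, consider the ellipsoid

$$\mathcal B=\{w\mid\|H(z_0)w\|^2+n^{-2}\|w\|^2\le K^2\zeta^2\}.$$

Its volume is $V_0/J(z_0)$, where $V_0$ is the volume of a $K$-dimensional ball of radius $K\zeta$. For $w\in\mathcal B$ we have $\|w\|\le2n^2\zeta$. At $z=\exp_{z_0}(w)$, Taylor's formula and (5) give

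$$|\psi(z)|\le n^6\zeta^2\quad\text{and}\quad\|\nabla\psi(z)\|\le\zeta+K\zeta+d\zeta^2\|w\|+n\|w\|^2\le(K+2)\zeta. \tag{6}$$

The function $t\mapsto\log|t+\mathrm{i}/n|$ is $n$-Lipschitz, so $|\log J(z)-\log J(z_0)|\le Kn^2\|w\|\le4/n$. The exponential map is injective on $\mathcal B$, with Jacobian at least $1/2$. It follows that

$$\int_{\mathcal M}\mathbf 1\left\{|\psi|\le n^6\zeta^2,\ \|\nabla\psi\|\le(K+2)\zeta\right\}J\,d\mathrm{vol}\ \ge\ V_0/4.$$

By independence, the expectation of this integral is at most

$$\operatorname{vol}(\mathcal M)\cdot n^6\zeta^2\cdot(1+2/K)^KV_0\,(2\pi)^{-K/2}d^{-(n-1)/2}\cdot\mathbb EJ.$$

The result follows from Markov's inequality and Lemma 3.1. □

Take $\zeta=n^{-5}D^{-1/4}$ in Lemma 3.2, and note that $\psi^2+\|\nabla\psi\|^2=\|P(x)\|^2+\|\nabla P(x)u\|^2$. With probability tending to one, we obtain

$$\delta(h)\ge\zeta^2/\sqrt n\quad\text{and}\quad\sigma(x)\ge\zeta/\sqrt n\ \text{ for all }x\in F.$$

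This proves the lower bounds in (a) and (c).

### 3.3 A second moment estimate

From now on $\zeta=n^7D^{-1/2}$, $\beta=(1+\zeta^2)^{-1}$, and $b\in[0,n^{-10}]$. The vector

$$G(z)=\big(P(x),\ d^{-1/2}\nabla P(x)u\big)$$

is standard Gaussian in dimension $N=n+m-1$. Define

$$\omega(z)=(\beta\zeta^2)^{-N/2}\exp\left(-\frac{\|G(z)-(bu,0)\|^2}{2\zeta^2}\right),\qquad Z=\int_{\{x\in\mathcal A\}}\omega(z)\,dz,$$

where $dz$ is the uniform probability measure on $\mathcal M$. Gaussian integration gives $\mathbb E\omega(z)=e^{-\beta b^2/2}=1-o(1)$.

**Lemma 3.3** *We have $Z/|\mathcal A|\to1$ in probability, uniformly in $b$ and in sets with $|\mathcal A|\ge1/n$.*

*Proof:* It suffices to prove that $\mathbb EZ^2\le(1+o(1))|\mathcal A|^2+o(n^{-2})$.

Let $R$ be the cross-covariance matrix of $G(z)$ and $G(z')$. The Gaussian integral $\mathbb E\,\omega(z)\omega(z')$ is largest for $b=0$. Evaluating it in that case gives

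$$\mathbb E\,\omega(z)\omega(z')\le\det(I-\beta^2R^TR)^{-1/2}. \tag{7}$$

*The structure of $R$.* Write $x^Tx'=q=\cos\theta$ and $u^Tu'=s=\cos\varphi$, with $\theta,\varphi\in[0,\pi]$. Write also $u'=su+(\sin\varphi)u_*$, where $u_*$ is a unit vector orthogonal to $u$. Differentiating $\mathbb EP_i(x)P_j(x')=\delta_{ij}(x^Tx')^d$ shows that $R$ is the direct sum of three blocks:

- $q^dI_{m-2}$, for the components of $P$ orthogonal to $u$ and $u_*$;
- $sq^{d-1}I_{n-2}$, for the gradient components orthogonal to $x$ and $x'$;
- a $3\times3$ block $R_3$.

To describe $R_3$, restrict $P$ to the great circle from $x$ to $x'$. At angle $\theta$ it equals

$$\sum_{j=0}^dp_j(\theta)A_j,\qquad p_j(\theta)=\binom dj^{1/2}\cos^{d-j}\theta\,\sin^j\theta,$$

with independent standard Gaussian vectors $A_j\in\mathbb{R}^m$. The three remaining components of $G(z)$ are $u^TA_0$, $u_*^TA_0$, and $u^TA_1$. Those of $G(z')$ are

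$$\xi_1=\sum_jp_j\,u^TA_j,\qquad\xi_2=\sum_jp_j\,u_*^TA_j,\qquad\xi_3=d^{-1/2}\sum_jp_j'\,(u')^TA_j.$$

The conditional covariance of $\xi$ given the first three components is $T=I-R_3^TR_3$. Put $\Delta=\det(I-\beta^2R_3^TR_3)$. Since $I-\beta^2R_3^TR_3=(1-\beta^2)I+\beta^2T$, we have

$$\Delta\ge\det T\quad\text{and}\quad\Delta\ge\tfrac18\det(\zeta^2I+T). \tag{8}$$

We need three facts about this block.

(i) The nonzero entries of $R_3$ are among $p_0$, $p_1$, $sp_0'/\sqrt d$, $(\sin\varphi)p_0'/\sqrt d$, and $sp_1'/\sqrt d$. Thus $R_3\to0$ as $q\to0$ if $d\ge3$, and as $(q,s)\to0$ if $d=2$.

(ii) There is an integer $\nu=\nu(d)$ such that

$$\det T\ge c\sin^{2\nu}\theta\ \text{ if }d\ge3,\qquad\det T\ge c(\sin\theta\sin\varphi)^{2\nu}\ \text{ if }d=2.$$

Indeed, let $\sin\theta\ne0$. For $d\ge3$, the values and derivatives of a binary form at $x$ and $x'$ can be prescribed freely, so the six components are linearly independent. For $d=2$, fixing $P(x)$ and $P(x')$ leaves one mixed coefficient $y\in\mathbb{R}^m$ free, and the two derivative components determine $u^Ty$ and $(u')^Ty$. These are independent functionals when $\sin\varphi\ne0$. Now $\det T$ is a nonnegative trigonometric polynomial that depends only on $d$, and we have located its zeros. The bounds follow from the Łojasiewicz inequality on $[0,\pi]^2$.

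(iii) If $\sin\theta<1/n$, then $\Delta\ge c\,\zeta^2(\sin^2\theta+\zeta^2)^2$.

To see this, consider the variables $u_*^TA_1$ and $u^TA_2$, which are independent of $G(z)$. The coefficients of $\xi_1,\xi_2,\xi_3$ on them are

$$(0,\ p_2),\qquad(p_1,\ 0),\qquad d^{-1/2}(p_1'\sin\varphi,\ p_2'\cos\varphi).$$

Both $|p_2p_1'|$ and $|p_1p_2'|$ are at least $c\sin^2\theta$. So this $3\times2$ matrix has a $2\times2$ minor of modulus at least $c\sin^2\theta$. By the Cauchy–Binet formula, the second elementary symmetric function of the eigenvalues of $T$ is at least $c\sin^4\theta$. Then (8) gives $\Delta\ge c(\zeta^6+\zeta^2\sin^4\theta)$, which proves (iii).

*Integration over the angles.* For independent uniform $z$ and $z'$, the density of $(\theta,\varphi)$ is at most $n\sin^{n-2}\theta\,\sin^{m-2}\varphi$. By (7), a region of angles contributes to $\mathbb EZ^2$ at most

$$n\iint X^{(n-2)/2}\,Y^{(m-2)/2}\,\Delta^{-1/2}\,d\theta\,d\varphi,\qquad X=\frac{1-q^2}{1-s^2q^{2d-2}},\quad Y=\frac{1-s^2}{1-q^{2d}}. \tag{9}$$

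We consider three regions.

*Region 1: $|q|\le n^{-2/5}$ and, if $d=2$, also $|s|\le n^{-2/5}$.* Here $mq^{2d}$ and $ns^2q^{2d-2}$ tend to zero. By (i), the right-hand side of (7) is $1+o(1)$. So this region contributes at most $(1+o(1))|\mathcal A|^2$.

*Region 2: the other angles with $\sin\theta\ge1/n$.* Suppose that $d\ge3$. Then $X$ and $XY$ are both at most $(1+q^2)^{-1}$, and hence

$$X^{n-2}Y^{m-2}=X^r(XY)^{m-2}\le(1+q^2)^{-(n-2)}.$$

By (ii), the integrand in (9) is at most $Cn^\nu\exp(-cn^{1/5})$.

Suppose that $d=2$. Then $X\le1$ and

$$XY=\frac{1-s^2}{(1+q^2)(1-s^2q^2)}\le e^{-q^2/2-s^2(1-q^2)}\le e^{-(q^2+s^2)/4}.$$

We also have $XY\le\sin^2\varphi/\sin^2\theta$. Apply this last bound to $\nu$ of the $m-2$ factors $(XY)^{1/2}$, and the exponential bound to the others. By (ii) and $m\ge\alpha n$, the integrand is at most $Cn^{2\nu}\exp(-cn^{1/5})$. In both cases the region contributes $o(n^{-2})$.

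*Region 3: $t=\sin\theta<1/n$.* Put $w=\sin^2\varphi/t^2$. We have

$$1-s^2q^{2d-2}\ge q^{2d-2}t^2(d-1+w)\quad\text{and}\quad1-q^{2d}\ge d\,q^{2d-2}t^2.$$

Thus $X\le q^{2-2d}/(d-1+w)$ and $Y\le q^{2-2d}w/d$, where $|q|^{-4dn}\le C$. By the binomial theorem,

$$(d-1+w)^{n-3}\ge\binom{n-3}{m-2}w^{m-2}(d-1)^{r-1}.$$

Consequently,

$$X^{n-3}Y^{m-2}\le C\left[\binom{n-3}{m-2}d^{m-2}(d-1)^{r-1}\right]^{-1}\le\frac{Cn^3}D.$$

The remaining factor $X^{1/2}$ is at most $Ct/(t+\sin\varphi)$, whose integral over $\varphi$ is at most $Ct\log(2/t)$. By (iii), the region contributes at most

$$\frac{Cn^{5/2}}{\zeta\sqrt D}\int_0^1\frac{t\log(2/t)}{t^2+\zeta^2}\,dt\le\frac{Cn^{5/2}\log^2(2/\zeta)}{\zeta\sqrt D}\le Cn^{-5/2},$$

because $\zeta\sqrt D=n^7$ and $\log(2/\zeta)\le Cn$. □

### 3.4 The upper bounds

Let $V=\ker B^T$, which has dimension $r$ almost surely, and let $W_V$ be the compression of $W$ to $V$. At a fixed $z$, with probability $1-o(1)$,

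$$\|W\|\le n,\qquad\sigma_{\min}(B)\ge n^{-2},\qquad\|W_V^{-1}\|\le n^2. \tag{10}$$

The first bound holds on $\mathcal E$. For the second, each column of $B$ lies within $n^{-3/2}$ of the span of the others with probability at most $n^{-3/2}$. For the third, condition on $B$. Then $W_V$ is a traceless matrix plus an independent Gaussian multiple of $I$ of variance at least $1/r$. So it has an eigenvalue in $[-n^{-2},n^{-2}]$ with probability at most $r^{3/2}n^{-2}$.

The bounds (10) imply $\|H^{-1}\|\le n^9$. Indeed, solve $H(v,y)=(v',y')$ for a unit right-hand side. The component of $v$ in $V^\perp$, its component in $V$, and $y$ are successively bounded by $n^2$, $2n^5$, and $4n^8$.

Call $z$ *good* if (10) holds and $\|G(z)-(bu,0)\|\le n\zeta$. Weight the probability measure by $\omega(z)/\mathbb E\omega(z)$. This leaves the law of $H(z)$ unchanged, and $G(z)-(bu,0)$ becomes Gaussian with mean square norm at most $2n\zeta^2$. Hence the points that are not good contribute $o(|\mathcal A|)$ to $\mathbb EZ$. By Markov's inequality and Lemma 3.3, with probability tending to one, $\mathcal E$ occurs and there is a good point $z=(x,u)$ with $x\in\mathcal A$.

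At this point $\|\nabla\psi\|\le\sqrt d\,n\zeta$ and $|\psi|\le2n^{-10}$. By (5), $\|(\nabla^2\psi)^{-1}\|\le2n^9$. Third derivatives are bounded by $n$, and $\zeta$ is exponentially small. The Newton–Kantorovich theorem, applied in normal coordinates, therefore gives a critical point $\hat z=(\hat x,\hat u)$ of $\psi$ with

$$\operatorname{dist}(\hat z,z)\le n^{11}\zeta\quad\text{and}\quad|\psi(\hat z)-b|\le n^{13}\zeta. \tag{11}$$

*Proof of (a) and (b).* Take $b=\sqrt n\,\eta$. Since $\hat z$ is critical, $\nabla h(\hat x)h(\hat x)=0$, $\sigma(\hat x)=0$, and $\|h(\hat x)\|=|\psi(\hat z)|/\sqrt n$. The lower bound in (a) gives $h(\hat x)\ne0$, and (11) gives the rest of (b). The case $\eta=0$ gives the upper bound in (a).

*Proof of (c).* Take $\mathcal A=S$ and $b=n^{14}\zeta$, so that $0<\psi(\hat z)<2b$. Add to the definition of a good point that $W_V$ has an eigenvalue below $-1$. This has probability $1-o(1)$ because $r\to\infty$, so the argument above is unchanged.

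The distance in (11) is exponentially small. Hence at $\hat z$ we have $\sigma_{\min}(B)\ge n^{-2}/2$, and there is a unit vector $v\in\ker B^T$ with $v^T\nabla^2_{xx}\psi\,v\le-1/2$.

Let $\tilde P=P\circ\exp_{\hat x}$. The map $(I-\hat u\hat u^T)\tilde P$ vanishes at the origin and has derivative $B^T$ there. For $0\le t\le n^{-6}$, the contraction principle gives a continuous solution $w(t)\in\operatorname{range}B$ of

$$(I-\hat u\hat u^T)\tilde P(tv+w(t))=0,\qquad\|w(t)\|\le Cn^3t^2.$$

Since $\nabla P(\hat x)\hat u=0$, the remaining component satisfies

$$\hat u^T\tilde P(tv+w(t))\le\psi(\hat z)-t^2/4+Cn^4t^3\le\psi(\hat z)-t^2/8.$$

It is positive at $t=0$, so it vanishes at some $t\le4\sqrt b$. This gives $x^*\in F$ within distance $8\sqrt b$ of $\hat x$. Finally,

$$\sigma(x^*)\le\|\nabla h(x^*)\hat u\|\le8\sqrt{nb}\le n^{20}D^{-1/4}.$$

Theorem 2.1 is proved. □

## 4 Scaled Algencan with a curvature test

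Second-order versions of Algencan were introduced in [2], and curvature has long been used to handle abnormal multipliers [5]. We add to Step 1 the scaled requirement

$$\nabla^2L_{\rho_k}(x^k,\bar\lambda^k)\succeq-\sqrt\varepsilon\,\max\{1,\|\lambda^{k+1}\|\}\,I. \tag{12}$$

For a map $g$ on $S$, let $\|g\|_{(j)}$ be the largest norm of its derivatives of orders $0,\dots,j$ along unit-speed great circles. The next lemma is a version of the Hessian estimate of [14] that allows perturbations of the constraints.

**Lemma 4.1** *Fix $d\ge2$ and $\alpha\in(0,1)$, and let $2\le m\le(1-\alpha)n$. There is $\kappa=\kappa(d,\alpha)>0$ such that, for large $n$ and with probability at least $1-2e^{-n}$, the event $\mathcal E$ occurs and the following holds for every $h=n^{-1/2}P+g$ with $\|g\|_{(2)}\le\kappa$. For every $x\in S$ and every unit $u$ with $u^Th(x)\ge0$, there is a unit vector $v\perp x$ such that*

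$$\nabla h(x)^Tv=0\quad\text{and}\quad v^T\nabla^2(u^Th)(x)\,v\le-\kappa. \tag{13}$$

*Proof:* In this proof $H$, $W$, and $B$ are divided by $\sqrt n$. Fix $z$ and recall that $r=n-m\ge\alpha n$. We use the semicircle law and the standard bounds on extreme singular values of Gaussian matrices [9]. They give constants $c_1\le1\le C_1$ such that, with probability at least $1/2$,

- $\|W\|,\|B\|\le C_1$ and $\sigma_{\min}(B)\ge c_1$;
- $W\preceq-c_1I$ on a subspace $V_-\subseteq\ker B^T$ of dimension at least $r/4$.

Let $a=c_1/(4C_1^2)$. For $v\in V_-$ and $y\in u^\perp$, the quadratic form of $H$ at $(v-aBy,y)$ is at most

$$-c_1\|v\|^2+2aC_1\|v\|\|By\|+(a^2C_1-2a)\|By\|^2\le-\tfrac{c_1}2\|v\|^2-ac_1^2\|y\|^2.$$

So, with probability at least $1/2$, the matrix $H$ has at least $m-1+r/4$ eigenvalues below $-3\kappa_0$, for a constant $\kappa_0>0$.

By the Hoffman–Wielandt inequality, a symmetric matrix with at most $m$ eigenvalues below $-2\kappa_0$ is at Frobenius distance at least $\kappa_0\sqrt{r/4-1}$ from every such matrix. In the Frobenius norm, $H$ is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, $H(z)$ therefore has at least $m+1$ eigenvalues below $-2\kappa_0$, except with probability $e^{-cn^2}$.

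On $\mathcal E$ the eigenvalues are $C$-Lipschitz in $z$. Take a union bound over a net of $\mathcal M$ of small fixed mesh, which has at most $C^n$ points. With the stated probability, $H(z)$ has at least $m+1$ eigenvalues below $-\kappa_0$ for every $z$.

The span of the corresponding eigenvectors contains a unit vector $(v,y)$ with $\nabla h(x)^Tv=0$. Then $\|B^Tv\|\le\kappa$, so $v^TWv\le-\kappa_0+2\kappa$. Since $n^{-1/2}u^TP(x)\ge-\kappa$, formula (5) gives

$$v^T\nabla^2(u^Th)(x)\,v\le-\kappa_0+(d+3)\kappa.$$

Choose $\kappa=\kappa_0/(d+4)$ and normalize $v$. □

For the complexity statement, subproblem $k$ is solved by a descent method started at $x^{k-1}$. If (3) fails, it takes a gradient step. Otherwise, if (12) fails, it takes a step in a direction that violates (12). Steps follow great circles, with the lengths given in the proof or with exact line search.

**Theorem 4.1** *Assume the hypotheses and the event of Lemma 4.1. Let $\Gamma\ge\Gamma_0(d)$, and let $f$ and $h=n^{-1/2}P+g$ be of class $C^3$ with*

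$$\|f\|_{(3)}\le\Gamma,\qquad\|g\|_{(2)}\le\kappa,\qquad\|g\|_{(3)}\le\Gamma/2.$$

*Both $f$ and $g$ may depend on $P$. Run Algorithm 2.1 with (12) and $\varepsilon\le\kappa^2/4$, from any starting point. Then, for all $k$,*

$$\|\lambda^{k+1}\|\le\Lambda:=(1+M)(2+2\Gamma/\kappa).$$

*The algorithm stops at a pair $(x,\lambda)$ with $\|h(x)\|\le\varepsilon$ and $\|\nabla f(x)+\nabla h(x)\lambda\|\le\Lambda\varepsilon$. With the descent method above, the total number of inner steps is at most $C\varepsilon^{-3}$, where $C$ depends only on $\Gamma,\kappa,M,\rho_1,\gamma$, and $\tau$.*

*Proof:* Choose $\Gamma_0\ge1$ so that $\|n^{-1/2}P\|_{(3)}\le\Gamma_0/2$ on $\mathcal E$. Then $\|h\|_{(3)}\le\Gamma$.

Let $a=\rho_k\|h(x^k)\|$. If $a>0$, take $u=h(x^k)/\|h(x^k)\|$ in (13) and test (12) on the resulting $v$. This gives

$$-\tfrac\kappa2(1+M+a)\le v^T\nabla^2L_{\rho_k}(x^k,\bar\lambda^k)\,v\le\Gamma(1+M)-\kappa a.$$

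Hence $a\le(1+M)(1+2\Gamma/\kappa)$, and so

$$\|\lambda^{k+1}\|\le\Lambda\quad\text{and}\quad\|h(x^k)\|\le\Lambda/\rho_k. \tag{14}$$

The algorithm stops no later than the first iteration with $\rho_k\ge\Lambda/\varepsilon$. Thus $\rho_k\le\bar\rho:=\max\{\rho_1,\gamma\Lambda/\varepsilon\}$. While the penalty parameter keeps a value $\rho$, the infeasibility decreases geometrically from at most $\Lambda/\rho$. This value is therefore used at most $C(1+\log(\bar\rho/\rho))$ times. So the algorithm stops, and

$$\sum_k\rho_k\le C\bar\rho\le C/\varepsilon. \tag{15}$$

The bound on the final residual follows from (3) and (14).

Now consider an inner iterate $x$. Put $\rho=\rho_k$, $\lambda=\bar\lambda^k+\rho h(x)$, and $s=\max\{1,\|\lambda\|\}$. Second derivatives of $L_\rho$ along great circles are at most $C\rho$. So, if (3) fails, a gradient step of length $c\varepsilon/\rho$ decreases $L_\rho$ by at least $c\varepsilon^2/\rho$.

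If (12) fails, take a unit $v$ with $v^T\nabla^2L_\rho\,v<-\sqrt\varepsilon\,s$ and $v^T\nabla L_\rho\le0$. Then $\rho\|\nabla h(x)^Tv\|^2\le2\Gamma s$. A step of length $t$ changes $L_\rho$ by $\Delta f+\lambda^T\Delta h+\frac\rho2\|\Delta h\|^2$, where $\Delta f$ and $\Delta h$ are the changes of $f$ and $h$. Since $\|\Delta h\|\le t\|\nabla h(x)^Tv\|+\Gamma t^2/2$, this is at most

$$s\left(-\tfrac12\sqrt\varepsilon\,t^2+C\sqrt\rho\,t^3+C\rho\,t^4\right).$$

For $t=c\sqrt{\varepsilon/\rho}$, the decrease is at least $c\varepsilon^{3/2}/\rho\ge c\varepsilon^2/\rho$.

The total decrease available in subproblem $k$ is at most $2\Gamma(1+M)+\frac{\rho_k}2\|h(x^{k-1})\|^2$. By (14) and $\rho_k\le\gamma\rho_{k-1}$, this is bounded by a constant. So subproblem $k$ takes at most $C\rho_k/\varepsilon^2$ steps, and (15) completes the proof. □

## 5 Discussion

### 5.1 Constants in the constraint qualifications

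Under LICQ, the largest norm of a Lagrange multiplier, over all KKT points of all objectives with $\|\nabla f\|\le1$, is $1/\min_F\sigma$. This number is also the largest local error bound modulus on $F$. Under the hypotheses of Theorem 2.1(c), it equals $D^{1/4}$ up to polynomial factors.

The situation is worse slightly outside $F$. By Theorem 2.1(b) with $\eta=0$, the Polyak–Łojasiewicz inequality $\|\nabla h(x)h(x)\|\ge\mu\|h(x)\|$ fails on the set $\{\|h\|\le n^{20}D^{-1/2}\}$ for every $\mu>0$. The same is true of the inequality $\sigma(x)\ge\mu$. An analysis that imposes either inequality at all points with infeasibility below a fixed or polynomially small level therefore applies to (4) with vanishing probability.

Theorem 4.1 does not use these constants. When the hypotheses of both theorems hold, it even covers the constant perturbation $g=-n^{-1/2}P(\hat x)$, for which LICQ fails exactly.

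### 5.2 The real condition number

For $m=n-1$, the condition number $\tilde\kappa(P)\ge1$ of [8] is the Weyl norm of $P$ divided by a quantity within a factor $\sqrt d$ of $\sqrt n\,\delta(h)$. The squared Weyl norm is a $\chi^2$ variable with polynomially many degrees of freedom. Moreover, $D=n(d-1)\mathcal D$, where $\mathcal D=d^{n-1}$ is the Bézout number. For every fixed $d\ge2$, Theorem 2.1(a) gives

$$\frac{\log\tilde\kappa(P)}{\log\sqrt{\mathcal D}}\to1\quad\text{in probability}.$$

It is proved in [8] that the upper limit of the expectation of this ratio is at most one. Since the ratio is nonnegative, its expectation tends to one. Their estimate is thus sharp in the exponent for systems of a common fixed degree.

### 5.3 What is not proved

The results concern the Gaussian model (4) and are asymptotic in $n$. They make no claim about sparse or structured problems. Corollary 2.1 shows that premature stopping is allowed by the algorithm, but it does not show that a particular first-order subproblem solver reaches $\hat x$. It is therefore compatible with the favorable experiments in [7]. We also do not claim that the unscaled first-order test guarantees good objective values, since that test accepts saddle points.

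## 6 Conclusions

For large Gaussian polynomial constraints in the range of Theorem 2.1, almost dependent gradients occur with probability tending to one. LICQ holds, but the distance to degeneracy is $D^{-1/2}$ up to polynomial factors. Boundedness of the multipliers under a constraint qualification therefore does not justify scaled stopping at a fixed tolerance in this model.

When the number of constraints is at most a fixed fraction, less than one, of the number of variables, a scaled curvature test does justify it. The scaled and unscaled residuals at the outer iterates then differ by a factor independent of the dimension. Whether a randomly started first-order solver achieves the same without that test remains open.
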